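# Smoothed Closed-Form Diffusion Models Are Nearly Minimax Optimal Exactly When $M\ge d/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model driven by the exact score of its training set returns training points. Scarvelis, Sáez de Ocáriz Borde and Solomon average $M$ randomly perturbed copies of this score and show that, as the step size vanishes, their sampler returns barycenters of $M$ training points. We determine how accurately the distribution of these barycenters approximates the target. Given $N$ samples from a positive $\beta$-Hölder density on $[0,1]^d$, with $d\ge2$ and $0<\beta\le1$, the optimally tuned sampler with independent weight perturbations has worst-case 1-Wasserstein error
$$N^{-\frac{1+\beta}{d+\beta\max\{2,\,d/M\}}}$$
up to logarithmic factors. Averaging two points therefore beats memorization by a power of $N$ in every dimension $d\ge3$, and the minimax exponent is attained if and only if $M\ge d/2$.

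## 1 Introduction

Score-based generative models turn Gaussian noise into samples by following the score of a noised data distribution. For a finite training set this score is explicit, and following it reproduces the training set. Scarvelis et al. (2025) avoid this without any training. Their *smoothed closed-form diffusion model* ($\sigma$-CFDM) perturbs the softmax weights of the score by noise of size $\sigma$ and averages $M$ perturbed copies. Their main result, Theorem 5.1, states that the samples approach barycenters of $M$-tuples of training points as the step size tends to zero.

As an account of generalization, that theorem leaves two questions open:

1. Which barycenters are generated? A training point is itself a barycenter, so the theorem is compatible with complete memorization.
2. Is the distribution over barycenters closer to the target than the training set is, and by how much?

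The second question is the harder one. Any distribution on $N$ points has Wasserstein error at least of order $N^{-1/d}$. To beat this, one must control the sampler below the spacing of the data, where its velocity field becomes discontinuous in the limit. Our main observation is that the output *law* is stable even though individual trajectories are not. If about $n$ training points compete for a sample, deleting one of them changes this law by about $1/n$ in total variation.

The paper proceeds as follows:

1. Section 4 identifies the barycenters that receive positive probability. This preliminary step defines the limiting model distribution.
2. Section 5.2 gives our main result: matching upper and lower bounds, up to logarithms, on the optimally tuned error of this distribution for every $M$.
3. Section 5.3 shows that the form of the noise matters. Fixed Gaussian perturbations of the score's *input* never improve on the exponent of memorization.

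## 2 Related work

*Memorization* by the empirical score is analyzed by Pidstrigach (2022), Baptista et al. (2025) and Wan et al. (2025). The closest result on endpoints is due to Liu and Zuazua (2026), who prove that every trajectory driven by a combination of two empirical scores converges to an equilibrium. Our energy estimate (9) is the analogue of their finite-action bound. Our Lemma A.3 uses a quantitative form of their orthogonality argument for the finiteness of the equilibrium set. Their results concern individual trajectories rather than statistical accuracy.

*Score smoothing* is studied by Chen (2025) and Farghly et al. (2025), who show that it spreads mass along the data. Yao and Paulin (2026) sample a moment-matched Gibbs distribution built from a smoothed score and bound its finite-data error by that of the empirical measure. We know of no earlier rate for the terminal distribution of the $\sigma$-CFDM, or of a threshold in $M$.

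*Minimax rates* in Wasserstein distance are given by Niles-Weed and Berthet (2022). Diffusion and flow models attain nearly optimal rates, in Wasserstein or total variation distance, using neural or kernel estimators (Oko et al., 2023; Dou et al., 2024; Cai and Li, 2025; Kunkel and Trabs, 2025). Those analyses rest on accurate score estimation or on a kernel density estimate, whereas a $\sigma$-CFDM ends on finitely many atoms. At large noise levels we borrow two ideas. We weight the error at each level by the distance left to travel, following Oko et al. (2023), and we compare flows through the divergence of their difference, as in Huang et al. (2024).

## 3 Preliminaries: The smoothed closed-form sampler

Fix distinct training points $x_1,\dots,x_N\in\mathbb R^d$, a parameter $\sigma>0$, and a noise array $u=(u_{i,m})_{i\le N,\,m\le M}$. Algorithm 1 of Scarvelis et al. draws $z_0\sim\mathcal N(0,I)$ and takes $S$ Euler steps $z_{j+1}=z_j+\frac1S v_{\sigma,j/S}(z_j)$, where
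$$v_{\sigma,t}(z)=\frac1{1-t}\Bigg(\frac1M\sum_{m=1}^M\sum_{i=1}^N\operatorname{softmax}_i\Big(-\frac{|z-tx_i|^2+\sigma t\,u_{i,m}}{2(1-t)^2}\Big)x_i-z\Bigg).\tag{1}$$
The array $u$ is an input of the algorithm and stays fixed along a trajectory.

We use the variables $y=z/t$, $s=(1-t)/t$ and $\tau=\log(1/s)$, and call $s$ the *level*. The softmax weights become
$$w_{i,m}(y,s)\propto e^{-a_{i,m}(y,s)/(2s^2)},\qquad a_{i,m}(y,s)=|y-x_i|^2+\sigma(1+s)u_{i,m}.\tag{2}$$
Let $D_{s,m}=\sum_iw_{i,m}x_i$ and $V_{s,m}=\sum_iw_{i,m}|x_i-D_{s,m}|^2$, and let $D_s$ and $V_s$ be their averages over $m$. With a dot denoting $d/d\tau$, the flow of (1) is
$$\dot y=D_s(y)-y.\tag{3}$$
For $j\ge1$ and $s_j=(S-j)/j$, the Euler step is the convex combination
$$y_{j+1}=\frac{s_{j+1}}{s_j}\,y_j+\Big(1-\frac{s_{j+1}}{s_j}\Big)D_{s_j}(y_j).\tag{4}$$
The Jacobian of $D_{s,m}$ is $s^{-2}$ times the covariance of the points under the weights $w_{\cdot,m}$. Hence
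$$\nabla D_s\succeq0,\qquad \operatorname{div}D_s=V_s/s^2.\tag{5}$$

## 4 Support of the model's samples

A tuple $I=(i_1,\dots,i_M)$, with repetitions allowed, has barycenter $c_I=\frac1M\sum_mx_{i_m}$. Call $I$ *stable* if, for each $m$, the index $i_m$ minimizes $i\mapsto|c_I-x_i|^2+\sigma u_{i,m}$. Call $u$ *generic* if this function is injective for every $I$ and $m$. All noise considered below is almost surely generic.

**Proposition 4.1 (Exact support).** *Let $u$ be generic. For almost every $z_0$, the output $z_S$ converges as $S\to\infty$ to the barycenter $z_\infty$ of a stable tuple, and $z_\infty$ is the endpoint of the flow (3). The barycenter of every stable tuple has positive probability.*

The proof is in Appendix B.1. It accounts for the fact that $z_{S-1}$ moves with $S$ and could approach a tie in the softmax, a case the original argument does not treat.

## 5 Distribution of the model's samples

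### 5.1 Setting

Fix $d\ge2$, $\beta\in(0,1]$ and $\Lambda\ge2$, and put $K=[0,1]^d$. Let $\mathcal P$ be the class of distributions on $K$ whose densities satisfy $\Lambda^{-1}\le p\le\Lambda$ and $|p(x)-p(x')|\le\Lambda|x-x'|^\beta$ on $K$. The training points are i.i.d. from some $\rho\in\mathcal P$.

The noise is *admissible* if the $u_{i,m}$ are i.i.d., independent of the data, and have a $C^1$ distribution function $\Psi$ with
$$0<\Psi'\le\Lambda\Psi\log(e/\Psi),\qquad \mathbb P(|u_{i,m}|>r)\le\Lambda e^{-r/\Lambda}\quad(r\ge0).\tag{6}$$
For suitable $\Lambda$, this covers the Gumbel perturbations of Scarvelis et al., with either sign, as well as standard Gaussian scalars.

Each call to the sampler draws its own $z_0$ and $u$. The *model distribution* $\hat\rho_\sigma$ is the law of $z_\infty$ given the training set, and its risk is
$$\mathcal R_N(\sigma)=\sup_{\rho\in\mathcal P}\mathbb E\,W_1(\hat\rho_\sigma,\rho).$$
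We write $A\lesssim B$ if $A\le C(\log N)^CB$ for all $N\ge C$, where $C$ depends only on $d,M,\beta,\Lambda$. We write $A\approx B$ if this holds in both directions.

### 5.2 Impact of $\sigma$ and $M$ on generalization

**Theorem 5.1 (Distribution of $\sigma$-CFDM samples).** *Let $M\ge1$ and let the noise be admissible.*

*(a) Suppose that $b=\sqrt\sigma\le1$ and $n=Nb^d\ge(\log N)^{d+3}$. Then*
$$\mathcal R_N(\sigma)\lesssim b^{1+\beta}+b\,n^{-1/2}+b\,n^{-M/d}.\tag{7}$$
*If $2\le M\le d/2$, the reverse inequality also holds.*

*(b) Let $\theta=\max\{2,d/M\}$. Then*
$$\inf_{\sigma>0}\mathcal R_N(\sigma)\approx N^{-\frac{1+\beta}{d+\theta\beta}},\tag{8}$$
*and $\sigma=N^{-2/(d+\theta\beta)}$ attains this rate. In particular, the sampler attains the minimax rate $N^{-(1+\beta)/(d+2\beta)}$ up to logarithms if and only if $M\ge d/2$.*

The upper bounds are proved in Appendix B.2 and the lower bounds in Appendix B.3. For Lipschitz densities, (8) reads as follows.

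| Points averaged | Error, up to logarithms |
|---|---|
| $M=1$ (memorization) | $N^{-1/d}$ |
| $1\le M\le d/2$ | $N^{-2M/((M+1)d)}$ |
| $M\ge d/2$ (minimax) | $N^{-2/(d+2)}$ |

Each term in (7) has a simple meaning. The sampler averages points at distance about $b$ from one another, and a ball of radius $b$ holds about $n$ training points. The first two terms are the bias and fluctuation of smoothing at this scale. The third is the cost of returning barycenters: such a ball offers only about $n^M$ of them, so they resolve distances down to $bn^{-M/d}$. This cost falls to the level of the fluctuation when $M$ reaches $d/2$.

### 5.3 Impact of the form of the noise

Scarvelis et al. also smooth the score by shifting its input by $\sigma\epsilon_m$, which amounts to taking $u_{i,m}=-2\langle\epsilon_m,x_i\rangle$. These variables are strongly dependent across $i$, and the small-step limit behaves differently.

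**Proposition 5.2 (Fixed input perturbations).** *Let $u_{i,m}=-2\langle\epsilon_m,x_i\rangle$ with independent $\epsilon_m\sim\mathcal N(0,I)$. For each $M$, we have $\mathbb EW_1(\hat\rho_\sigma,\rho)\gtrsim N^{-1/d}$ uniformly over $\sigma>0$ and $\rho\in\mathcal P$.*

Small shifts produce too few barycenters, while larger shifts carry a constant fraction of the samples to the boundary of $K$. Appendix B.4 gives the proof.

## 6 Conclusion and future work

The barycenters generated by a $\sigma$-CFDM approximate the target at a rate that we have determined up to logarithms. The exponent improves with each additional copy of the score until $M$ reaches $d/2$, where it becomes minimax.

Like the theorem it strengthens, our result concerns the limit $S\to\infty$, and it does not bound the number of steps required. The logarithmic exponents are large and depend on $d$ and $M$. Finding the step complexity, treating noise that is redrawn at every step, and extending the threshold to curved data manifolds remain open.

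## A Details on the sampling flow

Write $L=\log N$. Except in A.1 and B.1, $N$ is large and the constants $c,C>0$ depend only on $d,M,\beta,\Lambda$. A quantity is *negligible* if it is $O(e^{-cL^2})$. It remains so after multiplication by any fixed power of $N$. For measures, $\|\cdot\|$ is the total variation norm.

Let $\Phi_{s\to s'}$ be the flow map of (3) from level $s$ to level $s'$, and let $\Phi_s=\lim_{s'\to0}\Phi_{s\to s'}$. This limit exists almost everywhere by Appendix B.1, which uses only (9) from this section.

### A.1 Two general estimates

**Energy.** Let $U=\max|u_{i,m}|$. A trajectory starting from $y$ at a level $s\le1$ satisfies
$$\int_{\log(1/s)}^\infty|\dot y|^2\,d\tau\le\tfrac12\min_i|y-x_i|^2+s^2\log N+3\sigma U.\tag{9}$$
To see this, define
$$F_s(y)=\frac1M\sum_m\min_w\Big\{\tfrac12\sum_iw_ia_{i,m}(y,s)+s^2\sum_iw_i\log(Nw_i)\Big\},$$
where $w$ ranges over probability vectors. The minimizers are the weights (2), and the entropy sum lies in $[0,\log N]$. Thus $\nabla F_s=y-D_s$ and $\partial_sF_s\ge-\sigma U/2$, so along the flow
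$$\frac{d}{d\tau}F_s(y)\le-|\dot y|^2+s\sigma U/2.$$
Integrate, and use $-\sigma U\le F_s(y)\le\frac12\min_i|y-x_i|^2+s^2\log N+\sigma U$.

**Comparison of flows.** Let smooth probability densities $\mu_s$ be transported by the field $D_s(y)-y-e_s(y)$. For bounded Borel $h$ and $0<s''<s'$,
$$\int h\circ\Phi_{s'\to s''}\,\mu_{s'}-\int h\,\mu_{s''}=-\int_{s''}^{s'}\int h\circ\Phi_{s\to s''}\,\operatorname{div}(\mu_se_s)\,dy\,\frac{ds}s.\tag{10}$$
In our applications, $e_s$ is smooth and bounded with bounded derivative, and $\mu_s$ is compactly supported or a Gaussian convolution. For $h\in C_c^\infty$, differentiate $\int h\circ\Phi_{s\to s''}\,\mu_s$ in $\tau$ and integrate by parts. Both sides of (10) integrate $h$ against finite, absolutely continuous measures. The identity therefore extends to bounded $h$ defined almost everywhere.

### A.2 Regular configurations

For the rest of Appendix A, assume $\sigma=b^2\le1$ and $n=Nb^d\ge L^{d+3}$. Put $k_0=L^{d+2}$ and define the *ranks* $\xi_{i,m}=n\Psi(u_{i,m})$. For admissible noise they are independent and uniform on $[0,n]$.

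A configuration of at most $N$ points in $[-1,1]^d$, together with its noise, is *regular on a set $A$* if:

- **(R1)** All $|u_{i,m}|\le L^2$.
- **(R2)** For every $y\in A$, every $m$ and every $k\in[k_0,n]$, at least $c_0kL^{-d}$ indices satisfy $|x_i-y|\le b/L$ and $\xi_{i,m}\le k$.
- **(R3)** Every ball of radius $4bL$ contains at most $L^{2d+3}$ points with $\min_m\xi_{i,m}\le2k_0$.

Here $c_0>0$ is a sufficiently small constant.

**Lemma A.1.** *Let $A$ be $K$ or a ball of radius at least $b$. Take $N$ or $N-1$ independent points in $[-1,1]^d$ whose densities are at most $\Lambda$ everywhere and at least $1/\Lambda$ on $A$. With admissible noise, the configuration is regular on $A$ outside an event of negligible probability.*

*Proof.* (R1) follows from (6). For (R2), use integer $k$, a $b/(2L)$-net of $A$, and balls of radius $b/(2L)$. Each count has mean at least $ckL^{-d}\ge cL^2$. For (R3), use a $b$-net and balls of radius $5bL$. Each count has mean at most $CL^{2d+2}$. There are polynomially many counts, so Chernoff's inequality and a union bound finish the proof. ∎

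**Lemma A.2 (Weights).** *Assume (R1) and (R2). Let $\operatorname{dist}(y,A)\le b/L$, $0<s\le1$ and $r=|x_i-y|$.*

*(a) If $r\ge3bL$, then $w_{i,m}\le e^{-r^2/(4s^2)}$.*

*(b) If $\xi_{i,m}\ge2k_0$, then $w_{i,m}\le CL^d\,\xi_{i,m}^{-1}\,e^{-(r^2+b^2/L^2)/(2s^2)}$.*

*(c) In either case $a_{i,m}\ge\min_ja_{j,m}+b^2/L^2$, and this also holds at $s=0$.*

*Proof.* Some $x_j$ lies within $2b/L$ of $y$. In case (a), $a_{i,m}-a_{j,m}\ge r^2-4b^2/L^2-4b^2L^2\ge r^2/2$.

In case (b), apply (R2) with $k=\xi_{i,m}/2$. At least $c_0kL^{-d}$ indices $j$ have $|x_j-y|\le2b/L$ and $\xi_{j,m}\le k$. For each of them, (6) gives
$$u_{i,m}-u_{j,m}\ge\int_{k/n}^{2k/n}\frac{dq}{\Lambda q\log(e/q)}\ge\frac cL.$$
Hence $a_{i,m}-a_{j,m}\ge r^2-4b^2/L^2+c\sigma/L\ge r^2+b^2/L^2$.

These inequalities prove (c). Keeping only these indices $j$ in the softmax denominator proves (a) and (b). ∎

### A.3 Trajectories stay local

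Finite energy over an infinite time interval does not by itself bound the distance traveled. We also need the fact that the flow is slow only on a few small sets.

**Lemma A.3 (Localization).** *Let $\lambda=(2d+3)M(d+1)+3$ and $s\in[b,1]$, and let the configuration be regular on $A$. Suppose that either*

1. *$A=K$ contains all the points and $\operatorname{dist}(y,K)\le sL$, or*
2. *$A\supset B(y,sL^\lambda)$.*

*Then the trajectory starting from $y$ at level $s$ never leaves $B(y,sL^\lambda)$.*

*Proof.* Put $T=L^{\lambda-3}$, $\gamma=b/(10T)$ and $s_*=\gamma^2/L^2$. By (9), the total energy is at most $6s^2L^2$. Since $\log(s/s_*)\le CL$, Cauchy–Schwarz bounds the distance traveled down to level $s_*$ by $CsL^{3/2}$.

From level $s_*$ until its first exit from $B(y,sL^\lambda)$, the trajectory is within $b/L$ of $A$. This is clear in case 2. In case 1, $D$ takes values in the convex set $K$, so (3) shows that the distance to $K$ at level $s'$ is at most $s'L$. Applying (9) at level $s_*$, the remaining energy is at most $4b^2L^2$.

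Call a point $q$ *slow* if $\operatorname{dist}(q,A)\le b/L$ and $|D_{s'}(q)-q|\le\gamma$ for some $s'\le s_*$. We claim that the slow points in any ball of radius $b$ can be covered by at most $T$ sets of diameter at most $5\gamma$.

Fix such a pair $(q,s')$. Call a tuple *active* if $a_{i_m,m}\le\min_ja_{j,m}+\gamma^2$ for every $m$. For each $m$, the indices violating this inequality have total weight at most $Ne^{-L^2/2}$. So $D_{s'}(q)$ is within $\gamma$ of the convex hull of the active barycenters. By Carathéodory's theorem, there are active tuples $I_0,\dots,I_d$ and a point $v\in\operatorname{conv}\{c_{I_0},\dots,c_{I_d}\}$ with $|q-v|\le2\gamma$. By Lemma A.2(c) and (R3), at most $T$ lists $(I_0,\dots,I_d)$ occur within one ball of radius $b$.

Suppose that slow points $q,q'$ have the same list, with associated points $v,v'$. Observe that
$$\frac1M\sum_ma_{i_m,m}(q,s')=|q|^2-2\langle q,c_I\rangle+C_I+\frac{\sigma s'}M\sum_mu_{i_m,m},$$
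where $C_I$ does not depend on $(q,s')$ and the last term has absolute value at most $\gamma^2$. For two active tuples, these expressions differ by at most $\gamma^2$. Subtracting the differences at $q$ and $q'$ gives $|\langle q-q',c_I-c_J\rangle|\le3\gamma^2$ for all $I,J$ in the list. Therefore
$$|q-q'|^2\le\langle q-q',v-v'\rangle+4\gamma|q-q'|\le3\gamma^2+4\gamma|q-q'|.$$
This gives $|q-q'|\le5\gamma$ and proves the claim.

Now consider a piece of trajectory, after level $s_*$ and before the exit, that runs from the center of a ball of radius $b$ to its boundary. Slow points account for a set of radii of measure at most $5\gamma T=b/2$. The piece therefore has length at least $b/2$ at speed above $\gamma$, and uses energy at least $\gamma b/2$. At most $8bL^2/\gamma=80TL^2$ consecutive pieces are possible. The total displacement is at most $CsL^{3/2}+(80TL^2+1)b<sL^\lambda$, so there is no exit. ∎

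### A.4 The influence of one training point

Put $s_0=bL$ and $R=2s_0L^\lambda$, and assume $R\le1/12$. Multiply the $\mathcal N(0,s_0^2I)$ density by a smooth radial cutoff and renormalize. This gives a radial density $\kappa$ supported in $B(0,s_0L)$, negligibly far from the Gaussian in total variation, with $\|\nabla\kappa\|_1\le C/s_0$.

For a fixed configuration, let $P_x^u$ be the law of $\Phi_{s_0}(x+\zeta)$ with $\zeta\sim\kappa$. By Lemma A.3, the corresponding trajectories stay in $B(x,R)$ if the configuration is regular on that ball. The same holds for every $x\in K$ if the configuration lies in $K$ and is regular on $K$.

**Lemma A.4 (Influence).** *Take $N-1$ points that are regular on $B(x,R)$. Add a point $x_*\in[-1,1]^d$ with all $|u_{*,m}|\le L^2$. The resulting change $\Delta$ in $P_x^u$ satisfies*
$$\|\Delta\|\lesssim\sum_m(1+\xi_{*,m})^{-1}.$$
*If $|x_*-x|\ge2R$, then $\|\Delta\|$ is negligible.*

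*Proof.* Let $D_s,V_s$ refer to the original configuration, and let $\mu_s$ be the density of its flow started from $x+\zeta$ at level $s_0$. This density is supported in $B(x,R)$. On that ball, Lemma A.2(a) gives $\sum_iw_{i,m}|x_i-y|^3\lesssim b^3$ for $s\le s_0$, because points farther than $3s_0L$ from $y$ have negligible total weight. Since
$$\nabla V_{s,m}=s^{-2}\sum_iw_{i,m}|x_i-D_{s,m}|^2(x_i-D_{s,m}),$$
we obtain $|D_{s,m}-y|\lesssim b$, $V_{s,m}\lesssim b^2$ and $|\nabla\operatorname{div}D_s|\lesssim b^3/s^4$.

Along a trajectory with positive density, $g=\nabla\log\mu_s$ satisfies
$$\dot g=(I-\nabla D_s)g-\nabla\operatorname{div}D_s.$$
The possibly large matrix $\nabla D_s$ is positive semidefinite by (5), so $\frac d{d\tau}|g|\le|g|+|\nabla\operatorname{div}D_s|$. Integrating and averaging over the starting point gives
$$\|\nabla\mu_s\|_1\lesssim\frac{s_0}s\|\nabla\kappa\|_1+\frac{b^3}{s^4}\lesssim\frac{b^3}{s^4}.$$

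Let $w_{*,m}$ be the weights of the new point, and put $r=|x_*-y|$. Adding the point changes $D_s$ by
$$e_s=\frac1M\sum_mw_{*,m}(x_*-D_{s,m}),$$
and changes $V_{s,m}$ by $w_{*,m}(1-w_{*,m})|x_*-D_{s,m}|^2-w_{*,m}V_{s,m}$. Together with (5) and the bound on $\nabla\mu_s$, this yields
$$\|\operatorname{div}(\mu_se_s)\|_1\lesssim(b/s)^4\sup_{y\in B(x,R)}\sum_mw_{*,m}(1+r/b)^2.$$
Apply (10) to the enlarged configuration and let $s''\to0$. Total variation is lower semicontinuous under weak convergence, so
$$\|\Delta\|\le\int_0^{s_0}\|\operatorname{div}(\mu_se_s)\|_1\frac{ds}s.$$

The first assertion is trivial if some $\xi_{*,m}<2k_0$. Otherwise, Lemma A.2(b) applies to the enlarged configuration. As $(1+r/b)^2e^{-r^2/(2s^2)}\lesssim1$ for $s\le s_0$,
$$\|\Delta\|\lesssim\sum_m\xi_{*,m}^{-1}\int_0^\infty(b/s)^4e^{-b^2/(2L^2s^2)}\frac{ds}s=2L^4\sum_m\xi_{*,m}^{-1}.$$
If $|x_*-x|\ge2R$, then $r\ge R$, and Lemma A.2(a) gives $w_{*,m}\le e^{-L^2s_0^2/s^2}$. The integral bounding $\|\Delta\|$ is then negligible. ∎

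We next average over the noise. Let the training set be i.i.d. from $\rho\in\mathcal P$, and put $P_x=\mathbb E_uP_x^u$. Let $P_x^{(i)}$ be the same measure with $x_i$ deleted, and let $\Delta_{x,i}=P_x-P_x^{(i)}$.

Call $x$ *interior* if $B(x,2R)\subset K$, and call the training points in this ball *local*. For a Borel set $H$, let $Z(H)$ count the tuples of local points whose barycenter lies in $H$. Let $Z_i(H)$ count those that contain $i$.

**Lemma A.5.** *There is a bounded function $\mathcal E\ge0$ of the training set, with negligible mean, such that for all interior $x$ and all $H$,*
$$P_x(H)\lesssim n^{-M}Z(H)+\mathcal E,$$
$$|\Delta_{x,i}|(H)\lesssim\mathbf 1\{x_i\text{ local}\}\big(n^{-M-1}Z(H)+n^{-M}Z_i(H)\big)+\mathcal E.$$

*Proof.* By Lemma A.1, we may restrict to the event that the full configuration and all its one-point deletions are regular on $K$. The conditional probability of the complement goes into $\mathcal E$.

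On this event, the laws with and without $x_i$ charge only barycenters in $B(x,R)$ of tuples that are stable for the respective configuration. By Lemma A.2(c) at $s=0$, any such tuple $I$ is local and satisfies $\xi_{i_m,m}\le2k_0$ for all $m$. For a given $I$, this rank condition has probability $(2k_0/n)^M$, even when indices repeat. A union bound proves the first estimate.

For fixed noise, the variation on $H$ is at most $\|\Delta\|$ times the number of tuples counted by $Z(H)$ that meet the rank condition. For tuples containing $i$, use $\|\Delta\|\le2$. For the others, use Lemma A.4. Its upper bound is independent of their rank condition and has mean $\lesssim1/n$, since $\mathbb E(1+\xi_{i,m})^{-1}=\log(1+n)/n$. If $x_i$ is not local, $\|\Delta\|$ is negligible. ∎

## B Proofs

### B.1 Proof of Proposition 4.1

The field (1) is smooth and globally Lipschitz in $z$ on compact subintervals of $[0,1)$. On such intervals, its flow maps are diffeomorphisms of $\mathbb R^d$ and the Euler scheme converges to the flow. We may therefore study almost every starting point at level $s=1$.

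Any ball $B$ containing the training set is forward invariant under (3). By (5), the Jacobian determinant of the flow is
$$J_\tau=\exp\int_0^\tau(e^{2\tau'}V-d)\,d\tau'.$$
Invariance gives $\int_BJ_\tau\le\operatorname{vol}B$. By Fatou's lemma, $\liminf_\tau J_\tau<\infty$ almost everywhere. Fix a trajectory with this property.

Suppose that $V+|\dot y|^2\ge\delta>0$ for all large $\tau$. Then (9) gives $\int_{\tau-1}^\tau V\ge\delta/2$ eventually, which forces $J_\tau\to\infty$. This is a contradiction, so $V+|\dot y|^2\to0$ along some sequence $\tau_k\to\infty$.

Pass to a subsequence along which $y$ and all the weights converge. The limiting weights have zero variance, so each $w_{\cdot,m}$ concentrates on one index $i_m$. Since $\dot y\to0$, the limit of $y$ is $c_I$ with $I=(i_m)$. For large $k$, the index $i_m$ minimizes $a_{i,m}$. Taking limits shows that $I$ is stable.

For any stable $I$, genericity makes the minimizers strict. Hence there are $r,\gamma,C>0$ such that, for all sufficiently small $s$,
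$$|D_s(y)-c_I|\le Ce^{-\gamma/s^2}\le r/2\qquad\text{on }B(c_I,r).$$
At these levels the ball is invariant under both (3) and (4), and every flow trajectory in it converges to $c_I$.

Our trajectory enters $B(c_I,r/2)$ at such a level. For large $S$, the Euler iterates therefore enter $B(c_I,r)$ and stay there, so $z_S=D_{1/(S-1)}(y_{S-1})\to c_I$. Finally, for any stable $I$, the preimage of the open ball $B(c_I,r/2)$ at such a level is nonempty and open. It thus has positive Gaussian measure. ∎

### B.2 Proof of the upper bounds in Theorem 5.1

If $R=2bL^{\lambda+1}>1/12$, then $b\gtrsim1$ and (7) is trivial. Assume $R\le1/12$ and define
$$\tilde\rho=\int P_x\,\rho(dx).$$
Up to a negligible error, this is the output of the sampler restarted at level $s_0$ from the noised *true* distribution. Three propositions lead from $\hat\rho_\sigma$ to $\rho$.

**Proposition B.1 (Restarting).** $\mathbb EW_1(\hat\rho_\sigma,\tilde\rho)\lesssim bn^{-1/2}$.

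**Proposition B.2 (Fluctuation).** $\mathbb EW_1(\tilde\rho,\mathbb E\tilde\rho)\lesssim b^2+bn^{-1/2}+bn^{-M/d}$.

**Proposition B.3 (Bias).** $W_1(\mathbb E\tilde\rho,\rho)\lesssim b^{1+\beta}$.

Adding these bounds proves (7). For $b=N^{-1/(d+\theta\beta)}$ we have $n^{-1/\theta}=b^\beta$, which gives the upper bound in (8).

#### B.2.1 Proof of Proposition B.1

Let $p_s$ be the density of $X+s\zeta$, where $X\sim\rho$ and $\zeta\sim\mathcal N(0,I)$ are independent. Let $D^\rho_s(y)$ and $V^\rho_s(y)$ be the mean and total variance of $X$ given $X+s\zeta=y$. Then $D_s^\rho-y=s^2\nabla\log p_s$, so this field transports $p_s$ by the heat equation. Put $e_s=D_s-D_s^\rho$, so that $\operatorname{div}e_s=(V_s-V_s^\rho)/s^2$.

*Estimating $e_s$.* Fix $s\ge s_0$ and $y$ with $\operatorname{dist}(y,K)\le sL$. Let $\ell=\min\{s,1\}$, let $y'$ be the projection of $y$ onto $K$, and set
$$G(x)=\exp\Big(-\frac{|y-x|^2-|y-y'|^2}{2s^2}\Big).$$
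By convexity, $G(x)\le e^{-|x-y'|^2/(2s^2)}$ on $K$. Also $G\ge e^{-3/2}$ on $K\cap B(y',\ell/L)$, so $\mathbb EG(X)\ge c(\ell/L)^d$.

We have $w_{i,m}\propto\pi_iG(x_i)$ with $\pi_i=e^{-\sigma(1+s)u_{i,m}/(2s^2)}$. Clip the noise at $\pm L^2$, which changes it with negligible probability. Since $s\ge bL$, the $\pi_i$ are then i.i.d. in $[1/e,e]$ and independent of the data.

Let $\varphi(x)$ be $1$, a coordinate of $(x-y')/\ell$, or $|x-y'|^2/\ell^2$. The variables $\pi_iG(x_i)\varphi(x_i)$ are bounded by $C$, and their first two absolute moments are at most $C\ell^d$. By Bernstein's inequality, their average is within $L\sqrt{\ell^d/N}$ of its mean, outside an event of negligible probability. Relative to $\mathbb E\pi_1\,\mathbb EG$, this deviation is at most $CL^{d+1}(N\ell^d)^{-1/2}$, which tends to zero because $N\ell^d\ge L^{2d+3}$.

The factor $\mathbb E\pi_1$ cancels when we take ratios. Outside the exceptional event we therefore have
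$$|e_s(y)|\lesssim\ell(N\ell^d)^{-1/2},\qquad|V_s(y)-V_s^\rho(y)|\lesssim\ell^2(N\ell^d)^{-1/2}.$$
Both left-hand sides are always at most $d$, and the excluded $y$ have negligible $p_s$-mass. Using Cauchy–Schwarz and $\int p_s|\nabla\log p_s|^2\le d/s^2$, we get
$$\mathbb E\int p_s|e_s|\lesssim\frac{\ell}{\sqrt{N\ell^d}},\qquad\mathbb E\|\operatorname{div}(p_se_s)\|_1\lesssim\frac{\ell/s}{\sqrt{N\ell^d}}.\tag{11}$$

*Propagating the error.* As $s\to\infty$, the total variation distance between $p_s$ and the law of the sampling flow at level $s$ tends to zero. Indeed, in the variable $z$ both densities converge pointwise to the standard Gaussian, and Scheffé's lemma applies.

Let $f$ be 1-Lipschitz with $f(0)=0$. Apply (10) with $\mu_s=p_s$, $h=f\circ\Phi_{s_0}$, $s''=s_0$ and $s'\to\infty$. For $s\ge1$, use $|f\circ\Phi_s|\le\sqrt d$. For $s\le1$, write $f\circ\Phi_s=f+(f\circ\Phi_s-f)$ and integrate the first term by parts. For fixed data and noise, the $W_1$ distance between the law of $z_\infty$ and $(\Phi_{s_0})_\#p_{s_0}$ is thus at most
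$$\int_{s_0}^1\!\int\Big(p_s|e_s|+|\Phi_s(y)-y|\,|\operatorname{div}(p_se_s)|\Big)dy\,\frac{ds}s+\sqrt d\int_1^\infty\|\operatorname{div}(p_se_s)\|_1\frac{ds}s.$$

If the configuration is regular on $K$ and $\operatorname{dist}(y,K)\le sL$, Lemma A.3 gives $|\Phi_s(y)-y|\lesssim s$. The remaining cases contribute negligibly in expectation, by Cauchy–Schwarz and the deterministic bounds
$$|\Phi_s(y)-y|\le\operatorname{dist}(y,K)+\sqrt d,\qquad|\operatorname{div}(p_se_s)|\le C(|\nabla p_s|+p_s/s^2).$$
By (11) and $d\ge2$, the expected distance is
$$\lesssim N^{-1/2}\int_{s_0}^1s^{-d/2}\,ds+N^{-1/2}\lesssim bn^{-1/2}.$$
Replace the Gaussian in $p_{s_0}$ by $\kappa$, and average over $u$ using the convexity of $W_1$. ∎

#### B.2.2 Proof of Proposition B.2

By convexity, it suffices to bound $\int\mathbb EW_1(P_x,\mathbb EP_x)\,\rho(dx)$. The measure $P_x$ is supported in $K$ and has negligible expected mass outside $B(x,R)$. The non-interior $x$ have $\rho$-mass $\lesssim b$, so they contribute $\lesssim b^2$.

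Fix an interior $x$. Partition the cube $x+[-R,R]^d$ into dyadic cells $H$ of side $r\ge bn^{-M/d}/2$, and put $\delta=r/b$. We claim that
$$\mathbb E\sum_H\sum_{i\text{ local}}Z(H)^2\lesssim n^{2M+1}\delta^d+n^{M+1},\qquad\mathbb E\sum_H\sum_iZ_i(H)^2\lesssim n^{2M-1}\delta^d+n^M.\tag{12}$$
Both sums count triples $(i,I,J)$ of local indices with $c_I$ and $c_J$ in the same cell. In the second sum, $i$ belongs to both tuples. There are at most $CN^q$ triples with $q$ distinct indices, and we distinguish two cases.

- Suppose $J$ is a permutation of $I$. All $q$ points are local with probability $\lesssim b^{dq}$. Here $q\le M+1$ in the first sum and $q\le M$ in the second.
- Otherwise, some $x_j$ has a coefficient of absolute value at least $1/M$ in $c_I-c_J$. Given the other points, $|c_I-c_J|\le\sqrt d\,r$ has probability at most $Cr^d$. The triple is therefore counted with probability $\lesssim b^{dq}\delta^d$. Here $q\le2M+1$ in the first sum and $q\le2M-1$ in the second.

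This proves (12).

The Efron–Stein inequality states that $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$ whenever $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$-th one (Boucheron et al., 2013, Theorem 3.1). Apply it with $Y=P_x(H)$ and $Y_i=P_x^{(i)}(H)$. Lemma A.5 and (12) give
$$\sum_H\operatorname{Var}P_x(H)\lesssim\delta^d/n+n^{-M}.$$
There are $\lesssim\delta^{-d}$ cells, so by Cauchy–Schwarz,
$$\sum_H\mathbb E|P_x(H)-\mathbb EP_x(H)|\lesssim n^{-1/2}+(b/r)^{d/2}n^{-M/2}.$$

For probability measures on a cube, with dyadic partitions $\mathcal D_j$ of side $r_j$, the multiscale bound (Weed and Bach, 2019, Proposition 1) is
$$W_1(P,P')\le Cr_J+C\sum_{j\le J}r_j\sum_{H\in\mathcal D_j}|P(H)-P'(H)|.$$
Stop at the first $J$ with $r_J\le bn^{-M/d}$, so that $J\le CL$. Since $d\ge2$, the function $r(b/r)^{d/2}n^{-M/2}$ is nonincreasing in $r$, and its value at $r_J$ is at most $Cbn^{-M/d}$. Hence $\mathbb EW_1(P_x,\mathbb EP_x)\lesssim bn^{-1/2}+bn^{-M/d}$. ∎

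#### B.2.3 Proof of Proposition B.3

Let $\nu_x$ be the law of the displacement $Y-x$ for $Y\sim\mathbb EP_x$, and let $\check\nu_x$ be its reflection through the origin. We first show that, for interior $x,x'$ with $|x-x'|\le2R$,
$$\|\nu_x-\nu_{x'}\|+\|\nu_x-\check\nu_x\|\lesssim b^\beta.\tag{13}$$

The flow (3) commutes with isometries applied to both the data and the starting point, and $\kappa$ is radial. So $\nu_x$, $\nu_{x'}$ and $\check\nu_x$ equal $\mathbb EP_0$ for data with densities $p(x+\cdot)$, $p(x'+\cdot)$ and $p(x-\cdot)$, respectively. On $B(0,2R)$, any two of these densities, say $p_1$ and $p_2$, are at least $1/\Lambda$ and differ by $\lesssim b^\beta$.

Following Lindeberg's method, change the law of the training points from $p_1$ to $p_2$ one at a time. Since $\int(p_1-p_2)=0$, one change has total variation at most
$$\int|p_1(v)-p_2(v)|\;\mathbb E\|\Delta_v\|\,dv,$$
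where $\Delta_v$ is the effect on $P_0^u$ of adding a point at $v$ to the other $N-1$ points. By Lemmas A.1 and A.4, $\mathbb E\|\Delta_v\|\lesssim1/n$ on $B(0,2R)$, and it is negligible elsewhere. The $N$ changes together cost $\lesssim Nb^{d+\beta}/n=b^\beta$, which proves (13).

For interior $x$, let $m_x$ be the restriction of $p(x)(\nu_x+\check\nu_x)/2$ to $B(0,R)$. For all other $x\in\mathbb R^d$, put $m_x=0$. There is a function $\eta$ such that
$$\|m_{x'}-m_x\|\le\eta(x)\quad\text{whenever }|x-x'|\le2R,\qquad\int\eta\lesssim b^\beta.\tag{14}$$
Indeed, take $\eta=2\Lambda$ within distance $4R$ of $\partial K$, use (13) and the Hölder bound in the rest of $K$, and take $\eta=0$ elsewhere.

Let $f$ be 1-Lipschitz and put $f_v(x)=f(x+v)-f(x)$, so that $|f_v|\le R$ for $|v|\le R$. Let $\chi$ be the uniform density on $B(0,R)$. Writing $\simeq$ for equality up to an error $\lesssim b^{1+\beta}$, we have
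$$\begin{aligned}\int f\,d(\mathbb E\tilde\rho-\rho)&\simeq\iint f_v(x)\,m_x(dv)\,dx\\&\simeq\iiint\chi(x-x')f_v(x)\,m_{x'}(dv)\,dx'dx\\&=\frac12\iiint\big[\chi(x-x')-\chi(x+v-x')\big]f_v(x)\,m_{x'}(dv)\,dx'dx.\end{aligned}$$
The first step uses (13) and the small mass of the non-interior points. The second uses (14). The third uses the symmetry of $m_{x'}$ and the identity $f_{-v}(x)=-f_v(x-v)$.

The bracket is bounded by $CR^{-d}$ and vanishes unless $|x-x'|\le2R$. By (14), replacing $m_{x'}$ with $m_x$ in the last line costs $\lesssim b^{1+\beta}$. After this replacement, the integral over $x'$ is zero. All errors are uniform in $f$, so the proposition follows. ∎

### B.3 Proof of the lower bounds in Theorem 5.1

Now let $\sigma>0$ be arbitrary. Let $b$ be $\sqrt\sigma$ clipped to the interval $[(L^{d+3}/N)^{1/d},1]$, and define $n$, $R$ and the ranks from this $b$.

#### B.3.1 Counting barycenters

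**Lemma B.4.** *Let $Nr^d\ge1$. Suppose that, with probability at least $3/4$ over the training set, $\hat\rho_\sigma$ gives mass at least $3/4$ to barycenters of tuples of diameter at most $r$. Then $\mathbb EW_1(\hat\rho_\sigma,\rho)\ge c\,r(Nr^d)^{-M/d}$.*

*Proof.* The expected number of such tuples is at most $C\sum_{q\le M}N^qr^{d(q-1)}$. By Markov's inequality, with probability at least $1/2$ the measure $\hat\rho_\sigma$ gives mass at least $3/4$ to a set $\Gamma$ of at most $k=Cr^{-d}(Nr^d)^M$ points.

Choose $r'=ck^{-1/d}$ so that the $r'$-neighborhood of $\Gamma$ has $\rho$-mass at most $1/4$. The test function $\min\{\operatorname{dist}(\cdot,\Gamma),r'\}$ gives $W_1\ge r'/2$. ∎

By Lemma A.1, outside an event of negligible probability, (R1) holds and every point of $K$ is within $b$ of a training point. If $\sigma\le1$, every stable tuple then satisfies $|x_{i_m}-c_I|^2\le b^2+2\sigma L^2$, so its diameter is at most $4bL$. If $\sigma>1$, this diameter bound is trivial. Lemma B.4 gives
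$$\mathcal R_N(\sigma)\gtrsim bn^{-M/d}=N^{-M/d}b^{1-M}\qquad\text{for all }\sigma>0.\tag{15}$$
This proves the lower bound in (8) for $M=1$.

#### B.3.2 The case $M\ge d/2$

We recall the standard construction behind the minimax bound (cf. Niles-Weed and Berthet, 2022), since we need it again below. Fix a nonzero smooth function $\psi$ supported in $(0,1)^d$, with $\int\psi=0$, $|\psi|\le1/2$ and $|\nabla\psi|\le1$.

For $r\le1/4$, place at least $(4r)^{-d}$ disjoint open cubes $H$ of side $r$ in $[1/4,3/4]^d$. Let $\psi_H$ be $\psi$ with its argument rescaled to $H$. For coefficients $\omega_H\in[-1,1]$, the density
$$p_\omega=1+r^\beta\sum_H\omega_H\psi_H$$
defines a distribution $\rho_\omega\in\mathcal P$. Each function $r\sum_H\pm\psi_H$ is 1-Lipschitz, so every probability measure $Q$ satisfies
$$W_1(Q,\rho_\omega)\ge r\sum_H|Q(\psi_H)-\rho_\omega(\psi_H)|,\qquad\rho_\omega(\psi_H)=\omega_Hr^{d+\beta}\|\psi\|_2^2.\tag{16}$$

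Take $r=N^{-1/(d+2\beta)}$ and uniformly random signs $\omega_H$. Flipping one sign changes the law of the training set by at most $CNr^{d+2\beta}=C$ in Kullback–Leibler divergence. By the two-point testing bound, each summand in (16) has mean at least $cr^{d+\beta}$ for any estimator $Q$. Every estimator therefore has risk at least $cr^{1+\beta}$. This proves the lower bound in (8) for $M\ge d/2$.

#### B.3.3 The case $2\le M\le d/2$

It remains to prove
$$\mathcal R_N(\sigma)\gtrsim b^{1+\beta}\qquad\text{for all }\sigma>0.\tag{17}$$
Since $n^{-1/2}\le n^{-M/d}$, (15) and (17) give the reverse of (7). Minimizing the larger of the two bounds over $b$ gives the lower bound in (8).

Let $C_1>d+3$ be a constant chosen below. If $n\le L^{C_1}$, then (17) follows from (15). Assume from now on that $n>L^{C_1}$, so that $b^2\le\sigma$.

*Large smoothing: $R>1/12$.* Here $b\gtrsim1$ and $n\gtrsim N$. The rank comparison in the proof of Lemma A.2 used only $\sigma\ge b^2$. So in a configuration regular on $K$, every stable tuple has $\xi_{i_m,m}\le2k_0$ for all $m$. For a given tuple, this rank condition has probability $\lesssim N^{-M}$.

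If $c_I$ has first coordinate at most $\delta$, then every member of $I$ has first coordinate at most $M\delta$. For $\delta\ge1/N$, the expected number of such tuples is at most $C(N\delta)^M$. The function $f(y)=(\delta-y^{(1)})_+$ therefore satisfies
$$\mathbb E\hat\rho_\sigma(f)\lesssim\delta^{M+1}\le\delta^3,\qquad\rho(f)\ge\delta^2/(2\Lambda).$$
Taking $\delta=L^{-C}$ with $C$ large gives $\mathcal R_N(\sigma)\gtrsim1$.

*Moderate smoothing: $R\le1/12$.* Here $\sigma=b^2$ and all of Appendix A applies. We show that the sampler cannot follow oscillations slightly finer than $b$. Use the densities $p_\omega$ with $r=\delta b$ and $\delta=L^{-C_1}$. Differentiating both the restart distribution and the law of the training set gives
$$\frac{\partial}{\partial\omega_H}\mathbb E\tilde\rho(\psi_H)=r^\beta\!\int\psi_H(x)\,\mathbb EP_x(\psi_H)\,dx+r^\beta\sum_i\int\mathbb E\Big[\frac{\psi_H(x_i)}{p_\omega(x_i)}\Delta_{x,i}(\psi_H)\Big]\rho_\omega(dx).$$
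We replaced $P_x$ by $\Delta_{x,i}$ in the last term. This is valid because $\psi_H(x_i)/p_\omega(x_i)$ has mean zero and is independent of $P_x^{(i)}$.

By Lemma A.3, only those $x$ within distance $R$ of $H$ contribute non-negligibly. These points are interior and have total mass $\lesssim b^d$. Conditioning on all but one point, as in (12), gives $\mathbb EZ(H)\lesssim n^M\delta^d$ and
$$\mathbb E[\mathbf 1_{x_i\in H}Z(H)]\lesssim r^d(n^M\delta^d+1),\qquad\mathbb E[\mathbf 1_{x_i\in H}Z_i(H)]\lesssim r^d(n^{M-1}\delta^d+1).$$
The terms $1$ come from the tuple $(i,\dots,i)$. Every other tuple contains a point besides $x_i$, which supplies the factor $\delta^d$. Lemma A.5 now yields
$$\Big|\frac{\partial}{\partial\omega_H}\mathbb E\tilde\rho(\psi_H)\Big|\lesssim r^{d+\beta}\big(\delta^d+n^{1-M}\big),$$
with a logarithmic exponent that does not depend on $C_1$.

Since $M\ge2$, we can choose $C_1$ so that this derivative is at most $\frac12r^{d+\beta}\|\psi\|_2^2$ in absolute value. By (16), the quantity $(\rho_\omega-\mathbb E\tilde\rho)(\psi_H)$ then changes by at least $r^{d+\beta}\|\psi\|_2^2$ as $\omega_H$ goes from $-1$ to $1$. Averaging (16) over signs gives
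$$\max_\omega\mathbb EW_1(\tilde\rho,\rho_\omega)\ge cr^{1+\beta}\gtrsim b^{1+\beta}.$$
By Proposition B.1 and (15), the left-hand side is $\lesssim\mathcal R_N(\sigma)+bn^{-1/2}\lesssim\mathcal R_N(\sigma)$. This proves (17) and completes the proof of Theorem 5.1. ∎

### B.4 Proof of Proposition 5.2

Completing the square shows that $I$ is stable exactly when each $x_{i_m}$ is the training point nearest to $c_I+\sigma\epsilon_m$. Put $h=(L^2/N)^{1/d}$. By a union bound over a net, outside an event of negligible probability every point of $K$ is within $h$ of a training point. We work on this event.

Suppose first that $\sigma\le Lh$. With probability at least $3/4$, all $|\epsilon_m|\le L$. Every stable tuple then satisfies $|x_{i_m}-c_I|\le2\sigma L+h\le3L^2h$. Lemma B.4 with $r=6L^2h$ gives the claim.

Suppose instead that $\sigma>Lh$. With a probability $c_1>0$ depending only on $d$ and $M$, every coordinate of every $\epsilon_m$ lies in $[1,2]$. On this event, take a stable tuple $I$. Put $y=c_I+\sigma\epsilon_m$ and $x=x_{i_m}$, and let $y'$ be the projection of $y$ onto $K$. Since $|y-x|\le|y-y'|+h$,
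$$|x-y'|^2+2\langle y-y',y'-x\rangle\le h^2+2h|y-y'|\le C\sigma h.$$

Each coordinate contributes a nonnegative amount to the left-hand side. If $\sigma\le2$, the first term gives $(y'-x)^{(1)}\le C\sqrt{\sigma h}$. If $\sigma>2$, then $(y-y')^{(1)}\ge\sigma/2$, and the second term gives $(y'-x)^{(1)}\le Ch$. In both cases,
$$x_{i_m}^{(1)}\ge\min\{c_I^{(1)}+\sigma,1\}-\eta,\qquad\eta=C\sqrt{h\min\{\sigma,1\}}<\sigma.$$

Averaging over $m$ forces $c_I^{(1)}\ge1-\eta$. So $\hat\rho_\sigma$ puts mass at least $c_1$ within $C\sqrt h$ of one face of $K$. Testing against $(y^{(1)}-1+\delta)_+$ with $\delta=c_1/(2\Lambda)$ gives
$$W_1(\hat\rho_\sigma,\rho)\ge c_1(\delta-C\sqrt h)-\Lambda\delta^2/2\ge c.\qquad∎$$
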